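# The Price of Unverified Constraint Predictions in Online Convex Optimization with First-Order Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far predictions can reduce cumulative constraint violation (CCV) when the learner knows each predicted constraint completely but can make only a fixed number of first-order queries per round to the true one. Constraints are convex and Lipschitz, and the dimension is unrestricted. Require expected regret at most $R$ whenever the cumulative uniform prediction error is at most $H$, where $R$ ranges from the order of the optimal regret to $T/200$. We prove that the tolerated error $H$ then determines the CCV, however small the actual error $\eta\in(0,H]$ is. For strongly convex costs and $H\le\sqrt T$, the optimal CCV is $\Theta(H(1+\Lambda))$ with $\Lambda=\ln(T/\max\{R,H^2\})$, and the leading constant tends to one as $\Lambda\to\infty$. For larger $H$ it is $\Theta(\sqrt T)$. For convex costs, the same law holds with $\Lambda=\ln(T/R)$ when $H$ is at most a small multiple of $\sqrt T/\Lambda^2$. Exact predictions behave differently. Among algorithms with regret $R$ under arbitrary predictions, one random query per round achieves CCV $O(\log(T/R))$ under exact predictions. This is optimal, and deterministic algorithms need $\Omega(\sqrt T)$.

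## 1 Introduction

A scheduler that follows a capacity forecast can be wrong in two ways. An optimistic forecast causes an overload, which is noticed at once. A pessimistic forecast wastes capacity, which may never be noticed. In constrained online convex optimization, the first mistake appears as cumulative constraint violation (CCV) and the second as regret. A learner that wants to control both must decide how much to rely on a forecast it can check only locally.

Without predictions, Sinha & Vaze (2024) obtain logarithmic regret and $O(\sqrt{T\log T})$ CCV for strongly convex costs. The LA-COCO paper (Anonymous, n.d.) adds constraint predictions with cumulative uniform error $\eta_T$. Its prediction-based policy has CCV $O(\log T+\eta_T)$, but only on an event $\mathcal E$ that depends on the run. For convex costs its bound is $O((\sqrt T+\eta_T)\log T)$, with a parameter tuned to $\eta_T$. The main algorithm uses values and subgradients at no more than three points per round. To remove the tuning, however, its authors compute $\sup_x|g_t(x)-\hat g_t(x)|$ in every round, which requires the entire true constraint.

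This paper asks what can be achieved without that global computation. Under first-order feedback in high dimension, we show that the condition $\mathcal E$ cannot be dropped while keeping sublinear regret, and that no algorithm adapts to $\eta_T$. Neither unlimited computation on the predictions nor advance knowledge of all of them changes this. Table 1 lists the resulting rates.

**Table 1:** CCV bounds. SC and Cvx denote strongly convex and convex costs. Our rows are minimax rates for a fixed number of queries per round, subject to regret $R$ whenever $\eta_T\le H$. Section 4 gives the parameter ranges.

| | Access to $g_t$ | CCV | Condition |
|---|---|---|---|
| Sinha & Vaze (2024) | First-order | $O(\sqrt{T\log T})$ | SC, no predictions |
| Sarkar & Chakrabartty (2026) | Full | $O(\mathrm{poly}(d)\log T)$ | SC, no predictions |
| LA-COCO | First-order | $O(\log T+\eta_T)$ | SC, on $\mathcal E$ |
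| LA-COCO | First-order | $O((\sqrt T+\eta_T)\log T)$ | Cvx, $\eta_T$ known |
| Theorem 1 | First-order | $\sim H\ln\frac{T}{\max\{R,H^2\}}$ | SC, any error level in $(0,H]$ |
| Theorem 2 | First-order | $\sim H\ln\frac TR$ | Cvx, any error level in $(0,H]$ |
| Theorem 3 | First-order | $\Theta(\log\frac TR)$ | Exact predictions, $H=\infty$, randomized |
| Theorem 3 | First-order | $\Theta(\sqrt T)$ | SC, exact predictions, $H=\infty$, deterministic |

We make three contributions.

- **A lower bound at arbitrarily small error.** We construct instances with linear, almost exact predictions that the learner cannot distinguish from instances with error up to $H$. On the almost exact instance it must pay for all the alternatives together. The dimension is polynomial in $T$ and the inverse error.
- **Matching algorithms.** One query per round attains the lower bound, including its leading constant (Theorems 1 and 2).
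- **The optimal consistency under exact predictions.** A random spot check gives logarithmic CCV while keeping regret small for all predictions. Both the logarithm and the randomization are necessary (Theorem 3).

Section 2 defines the model, Section 3 gives the algorithms, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs and Appendix B discusses earlier work.

## 2 Problem Setup

The action set $\mathcal X\subset\mathbb R^d$ is compact and convex, with non-empty interior and diameter at most $1$. In round $t$ the learner receives a prediction $\hat g_t$, plays $x_t\in\mathcal X$, and receives the cost $f_t$. The true constraint is $g_t$. Put $\mathcal X^\star=\{u\in\mathcal X:g_t(u)\le0\text{ for all }t\}$ and

$$\mathrm{Regret}_n(u)=\sum_{t\le n}\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{CCV}_n=\sum_{t\le n}g_t(x_t)^+ .$$

We write $\mathrm{Regret}_T$ for the maximum over $u\in\mathcal X^\star$. The prediction errors are $\varepsilon_t=\sup_{\mathcal X}|g_t-\hat g_t|$ and $\eta_T=\sum_t\varepsilon_t$.

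**Assumption 1 (Regularity).** *The functions $f_t,g_t,\hat g_t$ are convex and $1$-Lipschitz on $\mathcal X$, and $\mathcal X^\star\neq\emptyset$. The costs are $\alpha$-strongly convex for a known $\alpha\in[0,1]$.*

This is the setting of LA-COCO with the diameter and Lipschitz constant normalized. The case $\alpha=0$ is that of general convex costs.

**Assumption 2 (First-order feedback).** *In round $t$ the learner may make $k$ adaptive queries to $g_t$ and has no other access to it. A query $z\in\mathcal X$ returns $g_t(z)$ and one subgradient of norm at most $1$. The rule selecting the subgradient is part of the instance.*

This restriction is essential to our lower bounds. It covers Algorithm 1 of LA-COCO. It excludes that paper's doubling variant and methods that project onto the true feasible sets. Access to $f_t$ and $\hat g_t$ is unrestricted.

Instances are fixed in advance, and algorithms may randomize.

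**Definition 1 (Tolerance and optimal violation).** *An algorithm is $(H,R)$-tolerant if $\mathbb E\,\mathrm{Regret}_T\le R$ on every instance with $\eta_T\le H$. Let*

$$\mathsf C(\eta;H,R)=\inf_{(H,R)\text{-tolerant algorithms}}\ \ \sup_{\text{instances with }\eta_T\le\eta}\mathbb E\,\mathrm{CCV}_T ,$$

*where instances range over all dimensions and action sets. Define $\mathsf C^{\det}$ in the same way for deterministic algorithms.*

Thus $\mathsf C(0;\infty,R)$ is the best consistency compatible with regret $R$ under arbitrary predictions. Set

$$R_0=\begin{cases}2\ln(eT)/\alpha,&\alpha>0,\\ 2\sqrt T,&\alpha=0,\end{cases}\qquad \Lambda=\begin{cases}\ln\big(T/\max\{R,H^2\}\big),&\alpha>0,\\ \ln(T/R),&\alpha=0.\end{cases}$$

Constants in asymptotic notation depend only on $\alpha$ and $k$.

## 3 Algorithm

### 3.1 Sub-policies

Let $\nabla_t$ be a subgradient of $f_t$ at $x_t$ of norm at most $1$. For $t\ge1$, put $\sigma_t=\alpha t$ if $\alpha>0$ and $\sigma_t=\sqrt T$ otherwise. Put $\sigma_0=0$ and $\nabla_0=0$. Starting points are arbitrary, and a sub-policy started in mid-run resets its clock.

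**Sub-policy Trust.** This policy receives a non-negative convex Lipschitz penalty $h_t$ before round $t$ and makes no queries. Given $W,B>0$, let $\Phi(q)=We^{q/B}$ and $Q_0=0$. It plays

$$x_t\in\arg\min_{x\in\mathcal X}\Big\{\langle\nabla_{t-1},x\rangle+\tfrac{\sigma_{t-1}}2\|x-x_{t-1}\|^2+\Phi\big(Q_{t-1}+h_t(x)\big)\Big\}\tag{1}$$

and sets $Q_t=Q_{t-1}+h_t(x_t)$.

**Sub-policy Cut.** This policy ignores predictions. It queries $g_t$ at $x_t$, obtains a subgradient $s_t$, and sets

$$x_{t+1}=\arg\min\Big\{\langle\nabla_t,x\rangle+\tfrac{\sigma_t}2\|x-x_t\|^2:\ x\in\mathcal X,\ g_t(x_t)+\langle s_t,x-x_t\rangle\le0\Big\}.\tag{2}$$

It also records $N_n=\sum_{t\le n}t\,(g_t(x_t)^+)^2$.

### 3.2 An algorithm for a given tolerance

For strongly convex costs, a large value of $N_n$ certifies negative regret. The learner can spend that credit on relying on the predictions.

**Algorithm 1** (inputs $H,R$).

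1. If $\alpha>0$ and $H^2>R$, run Cut until $N_n\ge H^2$ or the horizon ends, and set $W=(R+\alpha H^2)/4$. Otherwise set $W=R/4$.
2. On the remaining rounds, run Trust with $h_t=\hat g_t^+$ and $B=H(\Lambda+2)/(\Lambda+1)$.

### 3.3 An algorithm with random spot checks

Let $\nu=1/(2T)$. The next algorithm first replaces $\hat g_t$ by $\hat g_t-(\min_{\mathcal X}\hat g_t)^+$. This at most doubles $\varepsilon_t$ and ensures $\hat g_t\le1$.

**Algorithm 2** (input $R$).

1. Run Trust with $W=R/4$, $B=4$ and $h_t(x)=\mathbb E_U\,\hat g_t^+((1-\nu)x+\nu U)$, where $U$ is uniform on $\mathcal X$.
2. After playing $x_t$, draw a fresh uniform $U_t\in\mathcal X$ and query $g_t$ at $z_t=(1-\nu)x_t+\nu U_t$. Let $A_t$ be the affine minorant of $g_t$ given by the answer. Let $\hat A_t$ be the tangent plane of $\hat g_t$ at $z_t$, which exists almost surely.
3. The check fails if $\max_{\mathcal X}|A_t-\hat A_t|>\nu$. After the first failure, switch permanently to Cut.

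### 3.4 Computational complexity

Both algorithms make at most one query per round. They also solve convex programs, which in Algorithm 2 involve an integral of the prediction. Our results concern information, and we make no claim about running time.

## 4 Theoretical Results

### 4.1 Supporting lemmas

The first three lemmas analyze the algorithms. For Trust, let $\lambda_t=\Phi'(Q_t)$ and

$$D_t(u)=h_t(x_t)+h_t'(x_t;u-x_t)\le h_t(u),$$

where $h_t'$ is the directional derivative.

**Lemma 1 (Trust).** *(a) For all $u\in\mathcal X$ and $n\le T$,*

$$\mathrm{Regret}_n(u)+\Phi(Q_n)\le R_0+W+\sum_{t\le n}\lambda_tD_t(u).\tag{3}$$

*(b) Suppose $h_t=\hat g_t^+$ and $\sum_{t\le n}\varepsilon_t\le H<B$. Then $\mathrm{Regret}_n(u)\le R_0+W$ for $u\in\mathcal X^\star$, and*

$$\mathrm{CCV}_n\le H+B\ln\frac{T+R_0+W}{(1-H/B)W}.$$

**Lemma 2 (Cut).** *For $u\in\mathcal X^\star$ and $n\le T$, Cut satisfies $\mathrm{Regret}_n(u)\le R_0-\alpha N_n/4$. If $\alpha>0$, then also $\mathrm{CCV}_n\le14\sqrt n/\alpha$.*

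**Lemma 3 (Spot check).** *Suppose Algorithm 2 is running Trust in round $t$, and let $p_t$ be the conditional probability that this round's check fails. Then (a) $D_t(u)\le2\nu+p_t$ for all $u\in\mathcal X^\star$, and (b) $p_t\le60d^3T^2\sqrt{\varepsilon_t}$.*

These are proved in Appendices A.1–A.3.

The lower bounds share one template. A *schedule* divides rounds $1,\dots,t_J\le T$ into consecutive phases $I_1,\dots,I_J$, with lengths $n_j$ and last rounds $t_j$. It also specifies slopes $c_j\in(0,1/2]$ and a number $\theta>0$ such that $r_j=\theta c_jn_j$ is non-decreasing. Put

$$S=1+\sum_{j<J}\Big(1-\frac{r_j}{r_{j+1}}\Big).$$

The action set is $\mathcal X=\{x=(a,y)\in\mathbb R_+^J\times\mathbb R_+^m:\|x\|\le1/2\}$. A *base instance* has costs

$$f_t(x)=\tfrac\alpha2\|x\|^2-c_ja_j\qquad(t\in I_j).\tag{4}$$

After round $t_J$ it has $f_t=\frac\alpha2\|\cdot\|^2$ and $g_t=\hat g_t=0$.

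*Alternative $j$* has the same predictions, and the same costs through round $t_j$. Its constraints admit a common feasible point $u_j=(\theta e_j,y^j)$, and its later costs are $\frac\alpha2\|x-u_j\|^2$. All these costs satisfy Assumption 1. The instances may be random, independently of the learner's seed.

**Lemma 4 (Indistinguishable alternatives).** *Suppose that, for every $j$:*

- *$\|u_j\|^2\le\rho_j$;*
- *the learner has expected regret at most $R$ on alternative $j$;*
- *with a common seed, its runs on the base instance and on alternative $j$ agree through round $t_j$, except with probability at most $\pi_j$;*
- *$R+t_j(\pi_j/4+\alpha\rho_j/2)\le\delta r_j$.*

*Then on the base instance the numbers $\mu_j=\frac1{\theta n_j}\mathbb E\sum_{t\in I_j}a_{t,j}$ satisfy $\sum_j\mu_j\ge(1-\delta)S$, where $x_t=(a_t,y_t)$.*

The next lemma is the main construction. In phase $j$ the prediction forbids the profitable coordinate $a_j$. Each query exposes a new direction along which the true constraint decreases. In the base instance the decrease stops almost immediately. In alternative $j$ it continues far enough to make the profit feasible. The learner sees the slopes but never finds out where they end.

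**Lemma 5 (Hidden slack).** *Let $T\ge2$, $R\ge1$, $H>0$ and $\delta\in(0,1)$. Suppose a schedule satisfies, for all $j$,*

$$H\le\frac{\theta n_j}2,\qquad \rho_j:=\theta^2+\frac{4kt_jH^2}{n_j^2}\le\frac14,\qquad 2R+\frac{\alpha t_j\rho_j}2\le\delta r_j.\tag{5}$$

*Then, for every $\eta>0$, both $\mathsf C(\eta;H,R)$ and $\mathsf C^{\det}(0;H,R)$ are at least $(1-\delta-2/T)HS$. For the first bound, dimension $O(T+k^3T^8/\min\{\eta,H\}^2)$ suffices.*

Lemmas 4 and 5 are proved in Appendices A.4 and A.5.

### 4.2 Theorem 1: Strongly convex costs

**Theorem 1.** *Under Assumptions 1 and 2, let $\alpha>0$, $4R_0\le R\le T/200$ and $0<\eta\le H$.*

*(i) If $H\le\sqrt T$, then $\mathsf C(\eta;H,R)=\Theta(H(1+\Lambda))$. More precisely,*

$$\Lambda-O(\ln(2+\Lambda))\ \le\ \frac{\mathsf C(\eta;H,R)}H\ \le\ \Lambda+O(\sqrt{1+\Lambda}).$$

*(ii) If $\sqrt T\le H\le\infty$, then $\mathsf C(\eta;H,R)=\Theta(\sqrt T)$.*

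*Algorithm 1 and Cut attain the respective upper bounds.*

See Appendix A.6 for the proof.

**Remark 1.** Neither bound depends on $\eta$. For example, require logarithmic regret whenever $\eta_T\le T^{1/4}$. The optimal CCV is then $(\frac12+o(1))T^{1/4}\ln T$, even on instances with $\eta_T\le T^{-100}$.

### 4.3 Theorem 2: General convex costs

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha=0$, $4R_0\le R\le T/200$ and $0<\eta\le H<\infty$. Then*

$$\tfrac13\min\big\{H,\tfrac1{16}\sqrt{T/k}\big\}\le\mathsf C(\eta;H,R)\le H(\Lambda+O(\ln\Lambda)).$$

*If $H\le\sqrt{T/k}/(16\Lambda^2)$, then also $\mathsf C(\eta;H,R)\ge H(\Lambda-O(\ln\Lambda))$.*

See Appendix A.7 for the proof.

**Remark 2.** For convex costs Algorithm 1 makes no queries. In the range where the bounds match, first-order feedback therefore does not even improve the leading constant. Taking $\eta=H$ also shows how far the tuned bound $O((\sqrt T+\eta_T)\log T)$ of LA-COCO can be improved at regret $O(\sqrt T)$. The term $\sqrt T\log T$ can be removed. Within that range, and under Assumption 2, the term $\eta_T\log T$ cannot.

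### 4.4 Theorem 3: Exact predictions

**Theorem 3.** *Under Assumptions 1 and 2, let $4R_0\le R\le T/200$.*

*(i) On every instance, Algorithm 2 has $\mathbb E\,\mathrm{Regret}_T\le R$ and*

$$\mathbb E\,\mathrm{CCV}_T\le4\ln\frac{12T}R+3+C_0\min\big\{1,\,60d^3T^{5/2}\sqrt{\eta_T}\big\},$$

*where $C_0=14\sqrt T/\alpha$ if $\alpha>0$ and $C_0=T$ otherwise.*

*(ii) $\mathsf C(0;\infty,R)=\Theta(\ln(T/R))$.*

*(iii) The bounds of Theorems 1 and 2 hold for $\mathsf C^{\det}(0;H,R)$ in the same ranges of $H$. In particular, $\mathsf C^{\det}(0;\infty,R)$ is $\Omega(\sqrt T)$, and is $\Theta(\sqrt T)$ if $\alpha>0$.*

See Appendix A.8 for the proof.

**Remark 3.** For $\alpha>0$, the function $\mathsf C(\eta;\infty,R)$ jumps at $\eta=0$ from $\Theta(\log(T/R))$ to $\Theta(\sqrt T)$. In a given large dimension, the transition occurs at an inverse-polynomial error. Part (i) gives logarithmic CCV when $\eta_T\le d^{-6}T^{-7}$. For $\eta\le1$, Lemma 5 gives the $\Omega(\sqrt T)$ bound once $d$ exceeds a constant times $T^8/\eta^2$. So the dimension in the lower bound must grow polynomially with $1/\eta$.

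### 4.5 Corollaries and online realizability

**Corollary 1 (No unconditional logarithmic bound).** *Let $T\ge200$, $\eta>0$ and $0<C\le\sqrt{T/k}/64$. Suppose an algorithm obeying Assumption 2 has $\mathbb E\,\mathrm{CCV}_T\le C$ whenever $\eta_T\le\eta$. Then its expected regret exceeds $T/200$ on some instance with $\eta_T\le4C$. The statement remains true when restricted to instances in which $f_t,g_t,\hat g_t$ do not depend on $t$.*

A dimension-free guarantee $\mathrm{CCV}_T=O(\log T+\eta_T)$ under first-order feedback thus forces linear regret at total error $O(\log T)$. Time-invariant instances are i.i.d., so assuming a stochastic adversary does not avoid this.

**Corollary 2 (The value of observing the error).** *If the learner is also told $\varepsilon_t$ after each round, it can guarantee regret $O(R_0\log(2+\eta_T))$ and CCV $O((1+\eta_T)\log(2T))$ without knowing $\eta_T$.*

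Corollary 2 applies the doubling scheme of LA-COCO to Trust. Together, the corollaries show that no fixed number of first-order queries can replace the supremum computed in that scheme. Both are proved in Appendix A.9.

**Remark 4.** All the lower-bound proofs allow the learner to know $\hat g_1,\dots,\hat g_T$ in advance. They also allow it to save queries and spend them on past constraints. The lower bounds in Theorems 1 and 2 hold for any local oracle, such as one returning the whole subdifferential, because the competing constraints agree in a neighborhood of each query.

## 5 Conclusion

With first-order feedback in unrestricted dimension, the optimal violation at any positive error level is set by the error that the regret guarantee must tolerate. We found this dependence, with its leading constant in the ranges of Theorems 1(i) and 2. At zero error, randomization reduces the optimal violation from order $\sqrt T$ to order $\log(T/R)$ for strongly convex costs. The hard instances are nonsmooth and high-dimensional. We have not determined the exact location of the transition in Remark 3, or the rates under a bound on the curvature of the constraints.

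## References

M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026.

D. Anderson, G. Iosifidis, and D. J. Leith. Lazy Lagrangians with predictions for online learning. arXiv:2201.02890, 2022.

Anonymous. Learning-augmented online convex optimization with adversarial constraints. Manuscript under review, n.d.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 2009.

A. Elenter, S. Angelopoulos, C. Dürr, and Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. *NeurIPS*, 2024.

S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. *ICML*, 2025.

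N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

J. Lekeufack and M. I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

D. Sarkar, S. Mukhopadhyay, and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.

D. Sarkar and A. Sinha. Optimal anytime algorithms for online convex optimization with adversarial constraints. arXiv:2510.22579, 2025.

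A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

## A Proofs

We repeatedly use two consequences of Assumption 1: $|f_t(x)-f_t(u)|\le1$ and $g_t(x)\le1$ for all $x,u\in\mathcal X$.

### A.1 Proof of Lemma 1 (Trust)

Optimality in (1), in the direction $u-x_t$, gives

$$\lambda_th_t(x_t)\le\lambda_tD_t(u)+\langle\nabla_{t-1}+\sigma_{t-1}(x_t-x_{t-1}),\,u-x_t\rangle .$$

For $t=1$ the inner product vanishes. For $t\ge2$, write $E_t=\|u-x_t\|^2$ and use

$$2\langle x_t-x_{t-1},u-x_t\rangle=E_{t-1}-E_t-\|x_t-x_{t-1}\|^2,$$

$$\langle\nabla_{t-1},x_{t-1}-x_t\rangle\le\tfrac1{2\sigma_{t-1}}+\tfrac{\sigma_{t-1}}2\|x_t-x_{t-1}\|^2 .$$

With strong convexity, these yield

$$f_{t-1}(x_{t-1})-f_{t-1}(u)+\lambda_th_t(x_t)\le\lambda_tD_t(u)+\tfrac{\sigma_{t-1}}2(E_{t-1}-E_t)-\tfrac\alpha2E_{t-1}+\tfrac1{2\sigma_{t-1}}.$$

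Sum over $t=2,\dots,n$. The terms involving $E$ sum to at most $0$ if $\alpha>0$, and to at most $\sqrt T/2$ otherwise. The last terms sum to at most $\ln(eT)/(2\alpha)$ or $\sqrt T/2$, respectively. Add the inequality for $t=1$ and the bound $f_n(x_n)-f_n(u)\le1$. Convexity of $\Phi$ gives $\sum_{t\le n}\lambda_th_t(x_t)\ge\Phi(Q_n)-W$, and (3) follows.

For (b), a feasible $u$ has $D_t(u)\le\hat g_t(u)^+\le\varepsilon_t$. Also $\lambda_t\le\Phi(Q_n)/B$. Hence

$$\mathrm{Regret}_n(u)+(1-H/B)\Phi(Q_n)\le R_0+W .$$

This gives the regret bound. For the violation bound, use $\mathrm{Regret}_n(u)\ge-T$ and $\mathrm{CCV}_n\le Q_n+H$. □

### A.2 Proof of Lemma 2 (Cut)

The feasible set of (2) contains $\mathcal X^\star$. Put $\Delta_t=\|x_{t+1}-x_t\|$. The linear constraint in (2) implies $g_t(x_t)^+\le\Delta_t$. Optimality gives

$$f_t(x_t)-f_t(u)\le\tfrac{\sigma_t}2(E_t-E_{t+1})-\tfrac\alpha2E_t+\Delta_t-\tfrac{\sigma_t}2\Delta_t^2 .$$

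The last two terms total at most $1/\sigma_t-\sigma_t\Delta_t^2/4$. Summing gives regret at most $\frac32\sqrt T$ if $\alpha=0$, and at most $\ln(en)/\alpha-\alpha N_n/4$ if $\alpha>0$.

In the second case, $\mathrm{Regret}_n(u)\ge-n$ implies $N_n\le8n/\alpha^2$ for every $n$. On a block $2^i\le t<2^{i+1}$ we have $\sum1/t\le1$. By Cauchy–Schwarz, the violation in that block is at most $4\cdot2^{i/2}/\alpha$. Summing over $2^i\le n$ gives at most $14\sqrt n/\alpha$. □

### A.3 Proof of Lemma 3 (Spot check)

(a) Write $z=(1-\nu)x_t+\nu U$ and $u'=(1-\nu)u+\nu U$. By dominated convergence,

$$D_t(u)=\mathbb E_U\big[\hat g_t^+(z)+(\hat g_t^+)'(z;u'-z)\big].$$

The integrand is always at most $\hat g_t^+(u')\le1$. When $\hat g_t$ is differentiable at $z$, it is also at most $\hat A_t(u')^+$, as one sees by considering the three possible signs of $\hat g_t(z)$. If the check at $z$ passes, then

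$$\hat A_t(u')\le A_t(u')+\nu\le g_t(u')+\nu\le2\nu .$$

Taking expectations proves (a).

(b) Let $\varepsilon=2\varepsilon_t$, which bounds the error of the modified prediction, and let $s=\sqrt\varepsilon$. If $s=0$, the two tangent planes coincide almost surely. If $s\ge\nu$, the claim is trivial. So assume $0<s<\nu$.

The check is invariant under affine changes of coordinates. By John's theorem, we may choose coordinates in which $\mathbb B\subseteq\mathcal X\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. The functions remain $1$-Lipschitz, because every new unit vector lies in $\mathcal X-\mathcal X$ and so had length at most $1$ originally.

The query $z$ is uniform on $Z=(1-\nu)x_t+\nu\mathcal X$. Let $Z'=(1-\nu)x_t+(\nu-s)\mathcal X$. Then $Z'+s\mathbb B\subseteq Z$ and $\Pr[z\notin Z']\le ds/\nu$.

Put $q_i(z)=(\hat g_t(z+se_i)-\hat g_t(z))/s$, so that $|q_i|\le1$. For $z\in Z'$, convexity places $\partial_i\hat g_t(z)$ in $[q_i(z-se_i),q_i(z)]$. It places the $i$th coordinate of the returned subgradient within $2\varepsilon/s=2s$ of the same interval. The sets $Z'$ and $Z'-se_i$ are subsets of $Z$ of equal volume, so

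$$\int_{Z'}\big(q_i(z)-q_i(z-se_i)\big)\,dz\le\mathrm{vol}\big(Z'\,\triangle\,(Z'-se_i)\big)\le\frac{2ds}\nu\,\mathrm{vol}(Z).$$

Sum over $i$ and use $\mathrm{diam}(\mathcal X)\le2d$ to get

$$\mathbb E\Big[\mathbf 1_{z\in Z'}\max_{\mathcal X}|A_t-\hat A_t|\Big]\le\varepsilon+2d^2\Big(\frac{2ds}\nu+2s\Big).$$

Markov's inequality and the bound on $\Pr[z\notin Z']$ give $p_t\le10d^3s/\nu^2\le60d^3T^2\sqrt{\varepsilon_t}$. □

### A.4 Proof of Lemma 4 (Indistinguishable alternatives)

Let $P_j=\sum_{l\le j}c_l\sum_{t\in I_l}a_{t,l}$, which lies in $[0,t_j/4]$. On alternative $j$, the learner's total cost is at least $-P_j$. The total cost of $u_j$ is at most $\alpha t_j\rho_j/2-r_j$. Hence $\mathbb EP_j\ge r_j-R-\alpha t_j\rho_j/2$ on that alternative.

Passing to the base instance changes $\mathbb EP_j$ by at most $\pi_jt_j/4$. Therefore

$$M_j:=\sum_{l\le j}r_l\mu_l\ge(1-\delta)r_j .$$

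Since $r_j$ is non-decreasing, summation by parts gives

$$\sum_j\mu_j=\frac{M_J}{r_J}+\sum_{j<J}M_j\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big)\ge(1-\delta)S.\qquad\square$$

### A.5 Proof of Lemma 5 (Hidden slack)

Set

$$\varepsilon=\frac{\min\{\eta,H\}}{T^2},\qquad b_j=\frac{(1-1/T)H}{n_j},\qquad w_j=\frac{b_j}\theta,\qquad K=kT,\qquad\gamma=\frac\varepsilon{K+1}.$$

Then $\varepsilon\le b_j$, and $w_j\le1/2$ by (5). Take $m=\lceil KT/\gamma^2\rceil$, or any larger integer. Draw $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,m\}$, and define

$$\psi_n(y)=\max_{1\le l\le n}\Big(-\frac{y_{i_l}}2-l\gamma\Big).$$

This function is non-positive on $\mathcal X$.

**The instances.** For $t\in I_j$, the base instance has

$$\hat g_t(x)=w_ja_j,\qquad g_t(x)=w_ja_j+\max\{\psi_K(y),-\varepsilon\}.$$

Alternative $j$ changes the true constraint only in phase $j$, where

$$g_t(x)=w_ja_j+\max\{\psi_{kt_j}(y),-b_j\}.$$

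Each constraint is a maximum of affine functions with slopes of norm at most $1$. The oracle returns the slope of the first maximal piece.

The origin is feasible for the base instance, whose total error is at most $T\varepsilon\le\eta$. Alternative $j$ has total error at most $n_jb_j+T\varepsilon\le H$.

Let $y^j$ equal $2b_j$ on the coordinates $i_1,\dots,i_{kt_j}$ and zero elsewhere. Then $u_j=(\theta e_j,y^j)$ has $\|u_j\|^2\le\rho_j\le1/4$, so $u_j\in\mathcal X$. In phase $j$ of alternative $j$, its constraint value is $w_j\theta-b_j=0$. In every other phase $l$ its coordinate $a_l$ is zero, so it is feasible there too.

**Coupling.** Consider a reference run with the base costs and predictions. If the $q$th query of this run concerns a constraint of phase $l$, answer it using the function $w_la_l+\psi_q(y)$. The $q$th query point then depends only on the seed and $i_1,\dots,i_{q-1}$.

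A point of $\mathcal X$ has at most $1/(16\gamma^2)$ coordinates of size at least $2\gamma$. So, except with probability $K/(16\gamma^2m)\le1/T$, the $q$th query satisfies $y_{i_q}<2\gamma$ for every $q$.

On this event, piece $q$ of $\psi$ has value strictly above $-(q+1)\gamma$ at query $q$. All later pieces, and both floors $-\varepsilon$ and $-b_j$, are at most $-(q+1)\gamma$ throughout $\mathcal X$. Thus the base constraint agrees with the reference function near query $q$. The same holds for the constraints of alternative $j$ whenever $q\le kt_j$.

By induction on the queries, both runs agree with the reference run through round $t_j$. Hence $\pi_j\le1/T$.

**Violation.** An $(H,R)$-tolerant learner has expected regret at most $R$ on every realization of every alternative. Since $t_j\pi_j/4\le R$, condition (5) lets us apply Lemma 4. On the base instance $g_t(x)\ge w_ja_j-\varepsilon$, so

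$$\mathbb E\,\mathrm{CCV}_T\ge\sum_jn_jb_j\mu_j-T\varepsilon\ge(1-\tfrac1T)(1-\delta)HS-\tfrac HT\ge(1-\delta-\tfrac2T)HS.\tag{6}$$

Some realization of the indices gives at least this expectation, which proves the first bound.

**Deterministic learners and exact predictions.** Now take $\varepsilon=H/T^2$ and $m\ge\varepsilon^{-2}$. In phase $j$, let the base instance have

$$\hat g_t(x)=g_t(x)=w_ja_j+\max_{i\le m}(-y_i/2).$$

The last term lies in $[-\varepsilon/4,0]$, since $\min_iy_i\le1/(2\sqrt m)$. The oracle uses the smallest maximizing index.

Let $F_j$ be the set of indices returned during the first $t_j$ rounds of the base run, so $|F_j|\le kt_j$. In phase $j$ of alternative $j$, replace the last term by

$$\max\Big\{\max_{i\in F_j}(-y_i/2),\,-b_j\Big\}.$$

Every answer through round $t_j$ is unchanged, so $\pi_j=0$. The total error is at most $n_jb_j\le H$. The point $u_j$ with $y^j=2b_j\mathbf 1_{F_j}$ is feasible and has squared norm at most $\rho_j$. Lemma 4 and (6) apply as before. □

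### A.6 Proof of Theorem 1 (Strongly convex costs)

**A single phase.** Put $H'=\min\{H,\sqrt{T/k}/16\}$. Every $(H,R)$-tolerant algorithm is $(H',R)$-tolerant. Apply Lemma 5 with tolerance $H'$ and

$$J=1,\qquad n_1=T,\qquad c_1=\tfrac12,\qquad\theta=\tfrac18,\qquad\delta=\tfrac12 .$$

We have $H'\le T/16$, $\rho_1\le1/32$, and $2R+T/64\le T/32=\delta r_1$. Therefore

$$\mathsf C(\eta;H,R)\ge\tfrac13\min\big\{H,\tfrac1{16}\sqrt{T/k}\big\}.\tag{7}$$

This argument needs only $\alpha\in[0,1]$, $\eta>0$ and $1\le R\le T/200$. With Lemma 2, it proves (ii).

**Growing phases.** Put $M=\max\{R,kH^2\}$ and $L=\ln(T/M)$, so $\Lambda-\ln k\le L\le\Lambda$. We may assume that $L$ exceeds a large absolute constant, since otherwise the lower bound displayed in (i) is trivial. Set

$$\delta=\frac1L,\qquad\theta=\frac{\delta^2}8,\qquad c_j=\frac12,\qquad n_1=\Big\lceil\frac{256M}{\delta^5}\Big\rceil,\qquad n_{j+1}=\lceil(1+\delta)n_j\rceil .$$

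Let $J$ be maximal with $t_J\le T$. We have $t_j\le2n_j/\delta$, and the three conditions in (5) hold:

$$H\le M\le\frac{\theta n_j}2,\qquad\rho_j\le\frac{\delta^4}{64}+\frac{8M}{\delta n_j}\le\frac{3\delta^4}{64},\qquad 2R+\frac{t_j\rho_j}2\le\frac{\delta^3n_j}{64}+\frac{3\delta^3n_j}{64}=\delta r_j .$$

Also $n_{j+1}\le e^{\delta(1+\delta)}n_j$ and $T<t_{J+1}\le2n_{J+1}/\delta$. These give $J\delta(1+\delta)\ge L-6\ln L-7$. Each term of $S$ is at least $\delta/(1+\delta)$, so

$$S\ge\frac{L-6\ln L-7}{(1+1/L)^2}.$$

Since $L\le\ln T$, Lemma 5 yields $\mathsf C\ge H(L-O(\ln L))$. Combined with (7), this also gives $\mathsf C=\Omega(H(1+\Lambda))$.

**Regret of Algorithm 1.** If Cut is skipped, Lemma 1(b) gives regret at most $R_0+R/4$. If Cut runs to the end, the regret is at most $R_0$. Otherwise, Lemmas 1 and 2 bound it by

$$(R_0-\alpha H^2/4)+(R_0+W)=2R_0+R/4\le R .$$

**Violation of Algorithm 1.** Suppose Cut is run, so that $H^2>R\ge1$ and $\Lambda=\ln(T/H^2)$. Its rounds $t\le H^2$ contribute at most $14H/\alpha$. Its last round contributes at most $1\le H$. Before that round we have $N_n<H^2$, so by Cauchy–Schwarz its other rounds contribute at most

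$$H\Big(\sum_{H^2<t\le T}1/t\Big)^{1/2}\le H\sqrt{1+\Lambda}.$$

Whether or not Cut is run, $W\ge R_0$ and $W\ge\frac\alpha4\max\{R,H^2\}$. Moreover $1-H/B=1/(\Lambda+2)$. By Lemma 1(b), Trust contributes at most

$$H+H\,\frac{\Lambda+2}{\Lambda+1}\ln\big((\Lambda+2)(2+4e^\Lambda/\alpha)\big)=H\big(\Lambda+O(\ln(2+\Lambda))\big).\tag{8}$$

Adding the two stages completes the proof. □

### A.7 Proof of Theorem 2 (General convex costs)

Algorithm 1 runs only Trust, with $W=R/4$. Lemma 1(b) gives regret at most $R$, and it gives the bound (8) with $\alpha$ replaced by $1$. The first lower bound is (7).

For the second, we may assume that $\Lambda$ exceeds a large absolute constant. Use phases of equal length with growing slopes:

$$\delta=\frac1\Lambda,\quad J=\big\lfloor\Lambda(\Lambda-\ln(32\Lambda^3))\big\rfloor,\quad n_j=\Big\lfloor\frac TJ\Big\rfloor,\quad\theta=\frac14,\quad c_j=\frac12e^{(j-J)\delta}.$$

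Then $n_j\ge T/(2\Lambda^2)$. The hypothesis on $H$ gives $H\le n_j/8$ and $\rho_j\le1/8$. Furthermore,

$$r_1\ge\frac{T}{16\Lambda^2}e^{-J\delta}\ge2\Lambda R,$$

so (5) holds. Finally, $S\ge J(1-e^{-\delta})\ge\Lambda-O(\ln\Lambda)$. Lemma 5 gives the claim. □

### A.8 Proof of Theorem 3 (Exact predictions)

**(i)** Let $\tau$ be the round of the first failed check, or $T$ if no check fails. The event $\{t\le\tau\}$ and the multiplier $\lambda_t$ are determined before $U_t$ is drawn. Hence

$$\mathbb E\sum_{t\le\tau}\lambda_tp_t=\mathbb E\sum_{t\le\tau}\lambda_t\mathbf 1\{\text{check }t\text{ fails}\}\le\mathbb E\lambda_\tau .$$

The multipliers are non-decreasing, so $\sum_{t\le\tau}2\nu\lambda_t\le\lambda_\tau$. Also $2\lambda_\tau=\Phi(Q_\tau)/2$. Inequality (3) and Lemma 3(a) therefore give

$$\mathbb E\max_{u\in\mathcal X^\star}\mathrm{Regret}_\tau(u)+\tfrac12\mathbb E\,\Phi(Q_\tau)\le R_0+W .$$

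Cut adds at most $R_0$, so the expected regret is at most $2R_0+R/4\le R$. Since regret is at least $-T$, Jensen's inequality gives

$$\mathbb EQ_\tau\le4\ln\frac{2(T+R_0+W)}W\le4\ln\frac{12T}R .$$

If check $t$ passes, then

$$g_t(x_t)^+\le g_t(z_t)^++\nu\le\hat g_t(z_t)^++2\nu\le h_t(x_t)+3\nu .$$

A failed round contributes at most $1$, so $\mathrm{CCV}_\tau\le Q_\tau+3$. By Lemma 3(b) and Cauchy–Schwarz, some check fails with probability at most $60d^3T^{5/2}\sqrt{\eta_T}$. In that case Cut contributes at most $C_0$. This proves (i).

**(ii)** The upper bound follows from (i). For the lower bound, take

$$n_j=2^{j-1}\lceil128R\rceil,\qquad c_j=\tfrac12,\qquad\theta=\tfrac1{16},$$

with $J$ maximal subject to $t_J\le T$. Then $J\ge1$, $t_j\le2n_j$, $r_j=n_j/32$ and $S=(J+1)/2=\Omega(\ln(T/R))$.

Split $y$ into blocks $y^{(j)}$ of dimension $m_j=128kn_j$. In phase $j$, the base instance has

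$$\hat g_t(x)=g_t(x)=\frac{a_j}{2m_j}+\frac12\Big(\max_iy^{(j)}_i-\frac1{m_j}\sum_iy^{(j)}_i\Big).$$

This function is convex, $1$-Lipschitz, and zero at the origin. The oracle uses the smallest maximizing index.

Alternative $j$ removes one uniformly random index $i^\star$ from the maximum in phase $j$ and leaves the average unchanged. Let $u_j$ have $a_j=y^{(j)}_{i^\star}=\theta$ and all other coordinates zero. Every constraint of alternative $j$ vanishes at $u_j$, and we may take $\rho_j=1/128$.

The base run is independent of $i^\star$. The two runs agree through round $t_j$ unless the base oracle returns $i^\star$ by then. Hence $\pi_j\le kt_j/m_j\le1/64$.

Each of $R$, $t_j\pi_j/4$ and $\alpha t_j\rho_j/2$ is at most $n_j/128=r_j/4$. So Lemma 4 applies to every $(\infty,R)$-tolerant learner with $\delta=3/4$. A maximum is at least an average, so on the base instance

$$\mathbb E\,\mathrm{CCV}_T\ge\sum_j\frac{\theta n_j\mu_j}{2m_j}\ge\frac{J+1}{2^{15}k}.$$

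**(iii)** The lower bounds in Theorems 1 and 2 all come from Lemma 5, which also bounds $\mathsf C^{\det}(0;H,R)$. Their upper bounds use deterministic algorithms. □

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, suppose the conclusion fails. The algorithm is then $(4C,T/200)$-tolerant. By (7), some instance with $\eta_T\le\eta$ has expected violation at least $4C/3$, a contradiction. The proof of (7) uses a single phase of length $T$, so both its base instance and its alternative are time-invariant.

For Corollary 2, run Trust in stages with $h_t=\hat g_t^+$, $W=R_0$ and $B=2H$, for $H=1,2,4,\dots$. End a stage when the error accumulated in it exceeds $H$. The last round of a stage adds at most $1$ to each metric, and Lemma 1(b) covers its other rounds. A stage therefore has regret at most $2R_0+1$ and violation $O(H\log(2T))$. There are $O(\log(2+\eta_T))$ stages, and their values of $H$ sum to $O(1+\eta_T)$. □
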